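\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,natbib,hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\K}{\bm{K}}
\newcommand{\T}{\bm{T}}
\newcommand{\M}{\bm{M}}
\newcommand{\I}{\bm{I}}
\newcommand{\one}{\bm{1}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\alb}{\bar{\bm{\alpha}}}
\newcommand{\yv}{\bm{y}}
\newcommand{\fv}{\bm{f}}
\newcommand{\fb}{\bar{\bm{f}}}
\newcommand{\ft}{\tilde{\bm{f}}}
\newcommand{\rv}{\bm{r}}
\newcommand{\sv}{\bm{s}}
\newcommand{\av}{\bm{a}}
\newcommand{\hv}{\bm{h}}
\newcommand{\mv}{\bm{m}}
\newcommand{\uv}{\bm{u}}
\newcommand{\ut}{\tilde{\bm{u}}}
\newcommand{\vv}{\bm{v}}
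\newcommand{\zv}{\bm{z}}
\newcommand{\dv}{\bm{d}}
\newcommand{\rh}{\bm{\rho}}
\newcommand{\ze}{\bm{\zeta}}

\title{Optimal Robust Kernel Regression through Sign Gradient Descent\\ at Every Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel sign gradient descent, KSGD, with early stopping is a fast method for robust kernel regression. It is motivated by the limit of infinitesimal steps, but it is run with a constant step size, at which it need not converge. Here, we analyze it at an arbitrary constant step size.

We show that the midpoints of consecutive iterates perform exact subgradient descent on the $\varepsilon$-insensitive loss of support vector regression, with a tube that the step size generates. We also show that sign gradient descent on any strictly convex quadratic has a Lyapunov function and ends in a cycle of length at most two. A statistical version of this function yields a risk bound for the midpoints that holds for every kernel matrix and every step size, under symmetric noise without moments and with adversarial outliers. For Mat\'ern kernels, the resulting rate is minimax optimal and is reached after as many iterations as gradient descent needs for Gaussian noise. This remains true beyond the edge of stability, where the iterates themselves can be inconsistent.

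We finally show that crossing the edge has benefits. From a suitable start, large steps give exactly sparse coefficients, and, for homogeneous designs, steps just beyond the edge give a strictly smaller asymptotic variance than any stable step size.
\end{abstract}

\section{Introduction}
Robust kernel regression is usually computed by solving one non-linear optimization problem for each candidate regularization strength. \citet{allerbo2023} proposed running sign gradient descent once and stopping early. This method, kernel sign gradient descent, KSGD, is the subgradient method for the absolute loss, and in that paper's experiments it is one to two orders of magnitude faster than its competitors. It is justified there by its agreement with $\ell_\infty$ regularization for a diagonal kernel matrix and infinitesimal steps. The experiments, however, use a constant step size, and the accompanying step size condition requires the step to be smaller than every residual.

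The statistical theory of early stopping also assumes small steps. For the squared loss and other smooth losses, the step size is kept below the inverse curvature \citep{raskutti2014,guo2018,wei2019,paik2025}. For non-smooth losses, it is sent to zero \citep{lin2016}. The standard subgradient bound contains an error term proportional to the step size, so that an excess risk of $\delta^2$ costs $\delta^{-4}$ iterations, where gradient descent on the squared loss needs $\delta^{-2}$. Noise smooths the expected absolute loss, which \citet{pesme2020} exploit for online linear regression. This suggests a stability threshold for the step size, but does not tell what happens above it.

Optimization at and above such a threshold, the edge of stability, is common in practice \citep{cohen2021}, and \citet{cohen2025} model the time-averaged iterates in this regime. Rigorous results include two-cycles for normalized gradient descent on quadratics \citep{arora2022} and for gradient descent on certain structured problems \citep{chen2023}, convergence with large steps in separable logistic regression \citep{wu2024}, and coordinate-wise oscillation of sign descent under the cross-entropy loss \citep{benhaim2026}. We are not aware of a global description of sign gradient descent on a general quadratic, or of an optimal rate for kernel regression with unstable steps.

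In this paper, we provide both. The key is that the expected absolute loss is an \emph{even} function of the estimation error. For an even convex loss, gradient descent has a Lyapunov function at every step size. It forces the errors of consecutive iterates to become each other's negatives, so that their midpoint is accurate however large the oscillation is. The oscillation, in turn, acts as a second regularizer.

We review KSGD in Section \ref{sec:review} and reformulate it in Section \ref{sec:equiv}. Section \ref{sec:risk} contains the risk bound. In Section \ref{sec:step}, we study the effects of the step size.

Our contributions are the following.
\begin{itemize}
\item We identify KSGD with a subgradient method for support vector regression, and prove that sign gradient descent ends in a cycle of length at most two on every strictly convex quadratic.
\item We prove a risk bound for every kernel matrix and every constant step size. For Mat\'ern kernels, it is minimax optimal in both the sample size and the fraction of outliers, and it requires $\delta^{-2}$ iterations.
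\item We locate the edge of stability, and show that larger steps can give exact sparsity and a smaller asymptotic variance, which we compute.
\end{itemize}
The proofs are collected in Appendix \ref{sec:proofs}.

\section{Review of Kernel Sign Gradient Descent}
\label{sec:review}
Let $\yv\in\R^n$ be the responses and $\K\in\R^{n\times n}$ a positive definite kernel matrix, scaled so that $K_{ii}\leq1$. Following \citet{allerbo2023}, we use the loss
$$L(\al)=\tfrac12\|\yv-\K\al\|^2_{\K^{-1}},$$
where $\|\uv\|_{\K^{-1}}^2=\uv^\top\K^{-1}\uv$. Its negative gradient is the residual, so KSGD with step size $\eta>0$ is
\begin{equation}
\label{eq:ksgd}
\al_{k+1}=\al_k+\eta\sv_k,\qquad \sv_k=\sgn(\rv_k),\qquad \rv_k=\yv-\fv_k,\qquad \fv_k=\K\al_k,
\end{equation}
with $\sgn(0)=0$. Its explicit counterpart minimizes $L$ under a bound on $\|\al\|_\infty$, and the training time $\eta k$ plays the role of the bound.

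We write $\T=\K/n$, with eigenvalues $1\geq\mu_1\geq\dots\geq\mu_n>0$, and $\gamma=\eta n$, so that $\fv_{k+1}=\fv_k+\gamma\T\sv_k$. By a constant step size, we mean that $\gamma$ depends on neither $k$ nor $n$. We use $\langle\uv,\vv\rangle_n=\uv^\top\vv/n$, with norm $\|\cdot\|_n$, and the Hilbert space norm $\|\uv\|_\Hh=\|\uv\|_{\K^{-1}}$. The midpoints and the half-steps are
$$\alb_k=\frac{\al_k+\al_{k+1}}2,\qquad \fb_k=\K\alb_k,\qquad \av_k=\frac{\fv_{k+1}-\fv_k}2=\frac\eta2\K\sv_k.$$

\section{An Equivalent Formulation of Sign Gradient Descent}
\label{sec:equiv}
Let $\ell_\tau(r)=\max(|r|-\tau,0)$ be the $\varepsilon$-insensitive loss with tube radius $\tau$ \citep{vapnik1995}. Proposition \ref{thm:equiv} shows that the midpoints follow this loss rather than the absolute loss.

\begin{prop}
\label{thm:equiv}
For all $\K$, $\yv$, $\al_0$ and $\eta$, with $\tau_{k,i}=|a_{k,i}|$,
$$\bar\alpha_{k+1,i}-\bar\alpha_{k,i}\in\eta\cdot\partial\ell_{\tau_{k,i}}\big(y_i-\bar f_{k,i}\big),\qquad i=1,\dots,n.$$
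In particular, the coefficient of an observation strictly inside the tube does not change.
\end{prop}

For a fixed tube, the dual problem of support vector regression minimizes $L(\al)+\sum_i\tau_i|\alpha_i|$ under a bound on $\|\al\|_\infty$. Thus KSGD contains both of the penalties considered by \citet{allerbo2023}. The training time acts as the $\ell_\infty$ constraint, and the step size as the $\ell_1$ penalty.

Since the tube moves with the iterates, Proposition \ref{thm:equiv} does not by itself give convergence. This is supplied by Proposition \ref{thm:cycle}.

\begin{prop}
\label{thm:cycle}
Let $E_k=L(\al_k)-\frac\eta2\|\nabla L(\al_k)\|_1$. For all $\K$, $\yv$, $\al_0$ and $\eta$,
\begin{itemize}
\item[(a)] $E_k-E_{k+1}=\frac\eta2(\sv_k+\sv_{k+1})^\top\rv_{k+1}\geq\eta\sum_i\ell_{\tau_{k,i}}(y_i-\bar f_{k,i})\geq0$.
\item[(b)] $\sum_{k=0}^\infty\sum_i\ell_{\tau_{k,i}}(y_i-\bar f_{k,i})\leq L(\al_0)/\eta+\frac\eta8\max_{\|\sv\|_\infty\leq1}\sv^\top\K\sv$.
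\item[(c)] For all sufficiently large $k$, $\al_{k+2}=\al_k$, $\sv_k=\sgn(\K\sv_k)$, and $|y_i-\bar f_{k,i}|\leq\tau_{k,i}$ for all $i$.
\end{itemize}
\end{prop}

\begin{remark}
Up to a constant and a rescaling, every strictly convex quadratic has the form of $L$, so the proposition also covers linear least squares of full rank. Part (c) resembles the period-two theorem of \citet{goles1980} for symmetric threshold networks. There, the state is the sign vector alone, whereas here the signs are accumulated in $\al_k$.
\end{remark}

\section{Robust Kernel Regression at Every Step Size}
\label{sec:risk}
We now assume that
$$y_i=f_i+\xi_i\quad\text{for } i\notin O,$$
where $\fv\in\R^n$ is fixed and $\xi_1,\dots,\xi_n$ are independent with a symmetric density $p$. No moments are required. The set $O$ contains at most $\epsilon n$ indices. Both $O$ and its responses are arbitrary, and may be chosen after seeing the noise.

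The kernel enters through its information gain and its maximal marginal degrees of freedom \citep{bach2013},
$$\Gamma(\lambda)=\sum_j\log\Big(1+\frac{\mu_j}\lambda\Big),\qquad D(\lambda)=n\max_i\big(\K(\K+n\lambda\I)^{-1}\big)_{ii}.$$
For $R,\lambda>0$ and $t\geq1$, we define
\begin{equation}
\label{eq:Delta}
\sigma=\frac1{\inf_{|u|\leq3R}p(u)},\qquad
\Delta=\lambda R^2+\sigma^2\left(\frac{\Gamma(\lambda)+t}n+\min\{\epsilon,\epsilon^2D(\lambda)\}\right),
\end{equation}
and assume that $\sigma<\infty$. The part $\lambda R^2+\sigma^2\Gamma(\lambda)/n$ is a standard risk bound for kernel ridge regression with noise variance $\sigma^2$. Proposition \ref{thm:risk} is our main result.

\begin{prop}
\label{thm:risk}
There is an absolute constant $c_0>0$ such that, with probability at least $1-4e^{-t}$, the following holds simultaneously for all $\gamma\leq R$, all $\al_0$ with $\|\fv_0-\fv\|_\Hh\leq R$, and all $1\leq N\leq c_0\sigma R^2/(\gamma\Delta)$:
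$$\frac1N\sum_{k=0}^{N-1}\|\fb_k-\fv\|_n^2\leq\frac{3\sigma R^2}{\gamma N},\qquad\max_{k\leq N}\|\fv_k-\fv\|_\Hh\leq2R.$$
For the largest admissible $N$, the first bound is at most $6\Delta/c_0$.
\end{prop}

By convexity, the mean of the $N$ midpoints satisfies the same bound, and at least half of the individual midpoints satisfy twice the bound.

\begin{remark}
Since $R$ can be any upper bound on $\gamma$ and $\|\fv_0-\fv\|_\Hh$, every step size is covered when $p$ is positive and continuous. The step size does affect the constant, through the density of the noise at a distance of order $\gamma$. Proposition \ref{thm:var} shows that such a dependence is unavoidable.
\end{remark}

The idea of the proof is the following. The expected loss of an error vector $\hv$ is
$$\Phi(\hv)=\frac1n\sum_i\phi(h_i),\qquad\phi(u)=\E\big(|\xi-u|-|\xi|\big),\qquad\psi(u):=\phi'(u)=2\int_0^up(x)\,dx.$$
It is convex and even. We compare the error $\hv_k=\fv_k-\fv$ not with zero, but with $-\hv_{k+1}$, which has the same expected loss as $\hv_{k+1}$. This shows that
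\begin{equation}
\label{eq:W}
W(\hv)=\frac1\gamma\|\hv\|_\Hh^2-\Phi(\hv)
\end{equation}
decreases in each step by $\|\fb_k-\fv\|_n^2/\sigma$, up to a statistical error. No condition on the step size enters.

Proposition \ref{thm:minimax} translates the bound into a rate for out-of-sample predictions.

\begin{prop}
\label{thm:minimax}
Let the $\bm x_i$ be independent draws from a density on $[0,1]^d$ that is bounded above and away from zero. Let the Hilbert space of the kernel be the Sobolev space of order $\beta>d/2$, with an equivalent norm, as for the Mat\'ern kernels. Let $p$ be positive and continuous, let $\epsilon\to0$, and put
$$\delta_n^2=n^{-\frac{2\beta}{2\beta+d}}+\epsilon^{\frac{4\beta}{2\beta+d}}.$$
For all $\gamma,R_0>0$, there are $c,C>0$ with the following property. Run KSGD from $\al_0=\bm0$, and let $\hat f$ be the function whose coefficients are the mean of the first $\lfloor c/\delta_n^2\rfloor$ midpoints. Then $\|\hat f-f\|_{L_2}^2\leq C\delta_n^2$ with probability tending to one, uniformly over $\|f\|_\Hh\leq R_0$ and over the outliers. For Gaussian noise, no estimator attains a smaller order.
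\end{prop}

Without outliers, this takes of order $n^{2\beta/(2\beta+d)}$ matrix-vector products, as does kernel gradient descent under sub-Gaussian noise \citep{raskutti2014}.

\section{Regularization through the Step Size}
\label{sec:step}
In this section, $p$ is continuous and maximal at zero. The expected loss then has curvature $2p(0)\mu_1$ at its minimum, in the geometry of $\|\cdot\|_\Hh$, so the edge of stability is at $\gamma\mu_1p(0)=1$.

\subsection{The Edge of Stability}
In Proposition \ref{thm:edge}, we determine the tube and show that the midpoints cannot be replaced by the iterates beyond the edge.

\begin{prop}
\label{thm:edge}
Let $\Delta\leq R^2$. On the event of Proposition \ref{thm:risk}, for $k<N$, with an absolute constant $C$ and with $\psi$ applied element-wise,
\begin{itemize}
\item[(a)] $\big\|\av_k-\frac\gamma2\T\psi(\av_k)\big\|_\Hh\leq C\gamma p(0)\big(\|\fb_k-\fv\|_n+\sqrt\Delta\big)$.
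\item[(b)] If $\gamma\mu_1p(0)<1$, then $\|\fv_k-\fb_k\|_n\leq\dfrac{C\gamma p(0)}{1-\gamma\mu_1p(0)}\big(\|\fb_k-\fv\|_n+\sqrt\Delta\big)$.
\item[(c)] If $w:=-W(\fv_0-\fv)>0$ and $k\leq c_0w\sigma/(2\Delta)$, then $\|\fv_k-\fv\|_n^2\geq w/(2p(0))$.
\end{itemize}
If $\al_0=\bm0$ and $\gamma\mu_1p(0)>1$, then $w>0$ for every sufficiently small non-zero multiple $\fv$ of a top eigenvector of $\K$.
\end{prop}

Thus, the tube approximately solves $\av=\frac\gamma2\T\psi(\av)$. Below the edge, this forces it to vanish. Above the edge, the iterates can keep an error of constant order for a number of steps of order $1/\Delta$, after which the midpoints are accurate at the optimal rate. For $\al_0=\bm0$, this happens for every $\fv\neq\bm0$ once $\gamma>\|\fv\|_\Hh^2/\Phi(\fv)$.

\subsection{Sparsity}
Support vector regression is sparse because observations inside the tube have zero coefficients \citep{steinwart2008}. KSGD inherits this property exactly if it is started half a step from zero.

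\begin{prop}
\label{thm:sparse}
Let $K_{ij}\geq\kappa>0$ for all $i,j$, let $\al_0=-\frac\eta2\one$, and let $\gamma$ be so large that
$$\|\fv\|_\Hh^2/\gamma^2+\E\min(|\xi|/\gamma,1)\leq\kappa^2/80.$$
Take $R=\gamma$ and $N\leq c_0\kappa^2\sigma\gamma/(80\Delta)$, and put $S=O\cup\{i:|\xi_i|\geq\gamma\kappa/4\}$. On the event of Proposition \ref{thm:risk}, if $|S|\leq\kappa n/5$, then
$$\bar\alpha_{k,i}=0\quad\text{for all } i\notin S\text{ and all } k<N.$$
\end{prop}

The assumption on $\gamma$ gives $\Pb(|\xi|\geq\gamma\kappa/4)\leq\kappa/20$, so the condition on $|S|$ holds with probability tending to one when $\epsilon\leq\kappa/10$. Hence, as $\epsilon\to0$, any fixed fraction of zero coefficients below one is obtained with a large enough constant step size, at the optimal rate and without any thresholding.

\subsection{The Asymptotic Variance}
We finally compute the effect of the step size on the leading constant. We consider a sequence of problems without outliers that satisfies the following conditions.
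\begin{itemize}
\item The design is homogeneous: $\T\one=\mu_1\one$, where $\mu_1$ is bounded away from zero, and $D(\lambda)\leq C\lambda^{-\theta}$ for all $\lambda>0$, with $0<\theta<1$. A periodic Mat\'ern kernel on a regular grid is an example, with $\theta=d/(2\beta)$.
\item The density $p$ is positive, has a bounded and continuous derivative, and is strictly decreasing on $[0,\infty)$.
\item The product $\gamma\mu_1$ is fixed, and $\gamma\mu_1p(0)\neq1$.
\end{itemize}
Let $a$ be the largest solution of $2a=\gamma\mu_1\psi(a)$. Since $\psi$ is strictly concave on $[0,\infty)$, $a=0$ below the edge and $a>0$ above it. In both cases, $b:=2p(a)$ satisfies $\gamma\mu_1b<2$.

\begin{prop}
\label{thm:var}
Let $\ft_0$, which may depend on the data, satisfy $\|\ft_0-\fv\|_\Hh=O_P(1)$ and $\|\ft_0-\fv\|_\infty=o_P(1)$. Start KSGD at $\fv_0=\ft_0+x_0\one$, where $x_0\in(0,a]$ is fixed, or $x_0=0$ if $a=0$. Let $\ft_k$ be kernel gradient descent on the responses $\fv+\ze/b$,
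$$\ft_{k+1}=\ft_k+\gamma b\,\T\big(\fv+\ze/b-\ft_k\big),\qquad\zeta_i=\sgn(\xi_i)\,\mathbb I(|\xi_i|>a).$$
Then, for $N\asymp n^{1/(1+\theta)}$,
$$\frac1N\sum_{N/2\leq k<N}\Big\|\fb_k-\frac{\ft_k+\ft_{k+1}}2\Big\|_n^2=o_P\Big(\frac1N\Big).$$
\end{prop}

When $\mu_j\asymp j^{-1/\theta}$, the squared error of $\ft_k$ is of order $1/N$, so the difference is negligible. KSGD therefore behaves like gradient descent on the squared loss with noise variance
$$V(a)=\frac{\Pb(|\xi|>a)}{4p(a)^2}.$$
Every stable step size gives $V(0)$, the variance of least absolute deviations. Since $p'(0)=0$, we have $V(a)=V(0)\big(1-2p(0)a+o(a)\big)$. Hence, \emph{for every noise density considered here, steps just beyond the edge have a strictly smaller variance than any stable step}. Table \ref{tab:gauss} shows the Gaussian case, where the variance drops by 21\%.

\begin{table}[h]
\centering
\caption{Tube radius and effective noise variance for standard Gaussian noise, computed from the formulas above. The edge of stability is at $\gamma\mu_1p(0)=1$.}
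\begin{tabular}{|l|c|c|c|c|c|}
\hline
Step size, $\gamma\mu_1p(0)$ & $<1$ & 1.06 & 1.17 & 1.38 & 1.67\\
\hline
Tube radius, $a$ & 0 & 0.61 & 1 & 1.5 & 2\\
Fraction outside the tube & 1 & 0.54 & 0.32 & 0.13 & 0.05\\
Variance, $V(a)$ & 1.57 & 1.23 & 1.35 & 1.99 & 3.90\\
\hline
\end{tabular}
\label{tab:gauss}
\end{table}

\begin{remark}
The function $V$ is known as the variance of the mean of two symmetric quantiles \citep{mosteller1946} and of the $\varepsilon$-insensitive location estimate \citep{smola1998}. What is new is that the step size selects it.
\end{remark}
\begin{remark}
If $\|\fv\|_\Hh$ is bounded, the mean of the first $N_0$ midpoints is a valid $\ft_0$ whenever $N_0\to\infty$ and $N_0=o(N)$. This follows from Proposition \ref{thm:risk} and Equation \ref{eq:interp}. The offset $x_0$ steers the iterates to the cycle of constant amplitude. We do not claim that this cycle is reached from every start.
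\end{remark}

\section{Conclusions}
We showed that kernel sign gradient descent needs neither a small nor a decaying step size, provided that consecutive iterates are averaged. The averages follow the loss of support vector regression, and for Mat\'ern kernels they attain the minimax rate under heavy tails and outliers with the iteration count of gradient descent. The step size is a regularization parameter in its own right. It can produce sparsity, and in the homogeneous case its best value lies beyond the edge of stability.

The statistical results rely on the symmetry of the noise. Whether a similar Lyapunov function exists for sign methods with momentum remains open.

\appendix
\section{Proofs}
\label{sec:proofs}
The constants $c,C>0$ may change from line to line. They are absolute, except in the proofs of Propositions \ref{thm:minimax} and \ref{thm:var}. We repeatedly use that
$$\langle\T\vv,\uv\rangle_\Hh=\langle\vv,\uv\rangle_n,\qquad\|\T\vv\|_\Hh\leq\|\vv\|_n,\qquad\|\uv\|_n\leq\|\uv\|_\infty\leq\|\uv\|_\Hh.$$
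With $\bm H_\lambda=\K(\K+n\lambda\I)^{-1}$, we define $\|\uv\|_{(\lambda)}^2=\|\uv\|_n^2+\lambda\|\uv\|_\Hh^2=\uv^\top\bm H_\lambda^{-1}\uv/n$. Then
\begin{equation}
\label{eq:D}
D(\lambda)=\sup_{\|\uv\|_{(\lambda)}\leq1}\|\uv\|_\infty^2,\qquad\operatorname{Tr}\bm H_\lambda\leq\min\{\Gamma(\lambda),D(\lambda)\},\qquad\Gamma(\lambda)=\int_\lambda^\infty\operatorname{Tr}\bm H_x\,\frac{dx}x.
\end{equation}

\begin{proof}[Proof of Proposition \ref{thm:equiv}]~\\
With $\bar\rv=\yv-\fb_k$, we have $\rv_k=\bar\rv+\av_k$ and $\rv_{k+1}=\bar\rv-\av_k$. Thus
$$\alb_{k+1}-\alb_k=\frac\eta2(\sv_k+\sv_{k+1})=\frac\eta2\big(\sgn(\bar\rv+\av_k)+\sgn(\bar\rv-\av_k)\big).$$
The claim follows from the identity $\frac12(|r+a|+|r-a|)=|a|+\ell_{|a|}(r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:cycle}]~\\
Since $L$ is quadratic, $L(\al_k)-L(\al_{k+1})=\frac\eta2\sv_k^\top(\rv_k+\rv_{k+1})$. Together with $\|\rv_k\|_1=\sv_k^\top\rv_k$, this gives the equality in (a). Each term $(s_{k,i}+s_{k+1,i})r_{k+1,i}$ is non-negative, and it equals $2|r_{k+1,i}|$ when $r_{k,i}r_{k+1,i}>0$. In that case the tube loss is $\min(|r_{k,i}|,|r_{k+1,i}|)$, and otherwise it is zero. This proves (a).

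Completing the square gives $E_k\geq-\frac{\eta^2}8\sv_k^\top\K\sv_k$, so (b) follows by summation.

Since $E_k\leq E_0$, the iterates are bounded. They lie in $\al_0+\eta\mathbb Z^n$, so they are eventually periodic. On the cycle, $E_k$ is constant, and by (a), $s_{k+1,i}\neq0$ implies $s_{k,i}=-s_{k+1,i}$. By periodicity, each coordinate of $\sv_k$ is either always zero or alternating. Hence $\sv_{k+1}=-\sv_k$ and $\al_{k+2}=\al_k$. Moreover, $\eta\K\sv_k=\rv_k-\rv_{k+1}$ has the signs $\sv_k$, and the tube loss vanishes by (a).
\end{proof}

The statistical proofs use the following lemma, which rests on standard empirical process arguments.

\begin{lemma}
\label{lem:mod}
Let $U\subset\{\uv:\|\uv\|_\Hh\leq B,\ \|\uv\|_\infty\leq B_\infty\}$. Let $g_1,\dots,g_n$ be independent random functions with $g_i(0)=0$, whose Lipschitz constants $L_i$ on $[-B_\infty,B_\infty]$ satisfy $L_i\leq2$ and $\E L_i^2\leq\Lambda^2$. Put $Z(\uv)=\frac1n\sum_i(g_i(u_i)-\E g_i(u_i))$ and $G=\Gamma(\lambda)+t$. With probability at least $1-4e^{-t}$, for all $\uv,\vv\in U$,
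$$|Z(\uv)-Z(\vv)|\leq C\Lambda\sqrt{G/n}\,\big(\|\uv-\vv\|_n+B\sqrt\lambda\big)+CB_\infty G/n.$$
\end{lemma}
\begin{proof}
Let $r=B\sqrt\lambda$. On the ball $\|\uv\|_\Hh\leq B$, the eigendirections with $\mu_j<\lambda$ contribute at most $r$ to $\|\uv\|_n$. In the remaining directions, a volume comparison gives an $r$-net with at most $\prod_{\mu_j\geq\lambda}3\sqrt{\mu_j/\lambda}\leq e^{3\Gamma(\lambda)}$ points. Hence $U$ has a $3r$-net in $\|\cdot\|_n$, contained in $U$, of at most this size.

The increment $Z(\uv)-Z(\vv)$ has variance at most $\Lambda^2\|\uv-\vv\|_n^2/n$, and its summands are bounded by $8B_\infty/n$. Bernstein's inequality and a union bound give the claim for all pairs of net points, with probability at least $1-2e^{-t}$.

For a net point $\uv^0$, let $Y$ be the supremum of $|Z(\uv)-Z(\uv^0)|$ over $\uv\in U$ with $\|\uv-\uv^0\|_n\leq3r$. These vectors satisfy $\|\uv-\uv^0\|_{(\lambda)}\leq4r$. With independent random signs $\varsigma_i$, symmetrization and the contraction principle \citep[Theorem 4.12]{ledoux1991} give
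$$\E Y\leq\frac4n\E\sup_{\|\vv\|_{(\lambda)}\leq4r}\Big|\sum_i\varsigma_iL_iv_i\Big|\leq16r\Lambda\sqrt{\operatorname{Tr}\bm H_\lambda/n}.$$
We use Talagrand's inequality in the form of \citet[Theorem 1.1]{klein2005}. It implies that a supremum $Y$ of sums of independent centered variables, with summands bounded by $m$ and variances at most $v$, exceeds $2\E Y+C\sqrt{vx}+Cmx$ with probability at most $e^{-x}$. Taking $x=3\Gamma(\lambda)+t$, we get $Y\leq Cr\Lambda\sqrt{G/n}+CB_\infty G/n$ for all net points, with probability at least $1-e^{-t}$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:risk}]~\\
Let $\Phi_n(\uv)=\frac1n\sum_i(|\xi_i-u_i|-|\xi_i|)$ and $Z=\Phi_n-\Phi$. We work on the event of Lemma \ref{lem:mod} for the ball $\|\uv\|_\Hh\leq3R$, with $B=B_\infty=3R$ and $\Lambda=1$. Put $\Omega=G/n+\min\{\epsilon,\epsilon^2D(\lambda)\}$, so that $\Delta=\lambda R^2+\sigma^2\Omega$. Since $p$ integrates to one, $\sigma\geq6R$.

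Outside $O$, the vector $-\sv_k$ agrees with a subgradient of $\Phi_n$ at $\hv_k=\fv_k-\fv$, with respect to $\langle\cdot,\cdot\rangle_n$. Therefore, for every $\vv$,
$$-\langle\sv_k,\vv\rangle_n\leq\Phi_n(\hv_k+\vv)-\Phi_n(\hv_k)+\frac2n\sum_{i\in O}|v_i|.$$
By the Cauchy--Schwarz inequality and Equation \ref{eq:D}, $\frac1n\sum_{i\in O}|v_i|\leq\sqrt\Omega\,\|\vv\|_{(\lambda)}$. If $\hv_k$ and $\hv_k+\vv$ lie in the ball, the lemma thus gives
\begin{equation}
\label{eq:sub}
-\langle\sv_k,\vv\rangle_n\leq\Phi(\hv_k+\vv)-\Phi(\hv_k)+C\sqrt\Omega\,\|\vv\|_n+C\Delta/\sigma,
\end{equation}
where we have used that $R\sqrt{\lambda\Omega}+RG/n\leq C\Delta/\sigma$.

Suppose that $\hv_k$ and $\hv_{k+1}$ lie in the ball, and let $\mv_k=\frac12(\hv_k+\hv_{k+1})=\fb_k-\fv$. The update $\hv_{k+1}=\hv_k+\gamma\T\sv_k$ gives the identity
$$\frac1\gamma\big(\|\hv_{k+1}\|_\Hh^2-\|\hv_k\|_\Hh^2\big)=2\langle\sv_k,\mv_k\rangle_n.$$
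We apply Equation \ref{eq:sub} with $\vv=-\mv_k$. The point $\hv_k-\mv_k$ is the midpoint of $\hv_k$ and $-\hv_{k+1}$. Since $\phi$ is even and $\phi''=2p\geq2/\sigma$ on $[-3R,3R]$,
\begin{equation}
\label{eq:even}
\Phi(\hv_k-\mv_k)\leq\tfrac12\Phi(\hv_k)+\tfrac12\Phi(\hv_{k+1})-\|\mv_k\|_n^2/\sigma.
\end{equation}
Combining the last three displays with $C\sqrt\Omega\|\mv_k\|_n\leq\|\mv_k\|_n^2/\sigma+C^2\sigma\Omega$, we obtain, for an absolute constant $C_1$,
\begin{equation}
\label{eq:descent}
W(\hv_{k+1})\leq W(\hv_k)-\|\mv_k\|_n^2/\sigma+C_1\Delta/\sigma.
\end{equation}

Let $c_0=1/C_1$, so that $NC_1\Delta/\sigma\leq R^2/\gamma$. Assume that $\|\hv_j\|_\Hh\leq2R$ for all $j\leq k$, where $k<N$. Each step has norm at most $\gamma\leq R$, so Equation \ref{eq:descent} holds up to step $k$. Since $W(\hv_0)\leq R^2/\gamma$, we get $W(\hv_{k+1})\leq2R^2/\gamma$. As $\Phi(\hv)\leq\|\hv\|_\Hh\leq R\|\hv\|_\Hh/\gamma$, the norm $x=\|\hv_{k+1}\|_\Hh$ satisfies $x^2-Rx\leq2R^2$, that is, $x\leq2R$. By induction, this holds up to step $N$.

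Finally, $W\geq-\gamma/4$, and summing Equation \ref{eq:descent} gives
$$\sum_{k<N}\|\mv_k\|_n^2\leq\sigma\big(2R^2/\gamma+\gamma/4\big)\leq3\sigma R^2/\gamma.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:minimax}]~\\
Let $\theta=d/(2\beta)$. The Sobolev interpolation inequality gives $\|g\|_\infty^2\leq C\lambda^{-\theta}(\|g\|_{L_2}^2+\lambda\|g\|_\Hh^2)$ for all functions $g$ and all $\lambda>0$. The squared critical radius of the unit ball is of order $n^{-1/(1+\theta)}\leq\delta_n^2$. Hence, by \citet[Theorem 14.1]{wainwright2019}, with probability tending to one,
\begin{equation}
\label{eq:norms}
\|g\|_{L_2}^2\leq C\big(\|g\|_n^2+\delta_n^2\|g\|_\Hh^2\big)\quad\text{for all } g.
\end{equation}
On this event, Equation \ref{eq:D} shows that $D(\lambda)$ and $\Gamma(\lambda)$ are at most $C\lambda^{-\theta}$ for $\lambda\geq\delta_n^2$. With $\lambda=\delta_n^2$, $t=n\delta_n^2$ and $R=\max(R_0,\gamma)$, we have $\Delta\asymp\delta_n^2$. Proposition \ref{thm:risk}, applied conditionally on the design, gives $\|\hat f-f\|_n^2\leq C\delta_n^2$ and $\|\hat f\|_\Hh\leq3R$. The upper bound follows from Equation \ref{eq:norms}.

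The lower bound $n^{-2\beta/(2\beta+d)}$ is classical \citep{stone1982}. For the other term, we use a two-point argument in the manner of \citet{chen2018}. Let $g$ be a smooth bump of width $r=\epsilon^{2/(2\beta+d)}$ and height $cr^{\beta-d/2}$. For small $c$, we have $\|g\|_\Hh\leq R_0$, $\|g\|_{L_1}\leq Cc\epsilon$ and $\|g\|_{L_2}^2\asymp\epsilon^{4\beta/(2\beta+d)}$. Under Gaussian noise, the responses for $f=0$ and $f=g$ can be coupled so that each pair differs with probability at most $\epsilon/10$. With probability at least $0.9$, at most $\epsilon n$ pairs differ, and the outliers can then turn one data set into the other. So for one of the two functions, the error is at least $\|g\|_{L_2}/2$ with probability at least $0.45$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:edge}]~\\
Since $\phi''\leq2p(0)$, we have $\Phi(\hv_k+\vv)-\Phi(\hv_k)\leq\langle\psi(\hv_k),\vv\rangle_n+p(0)\|\vv\|_n^2$. We insert this in Equation \ref{eq:sub}, take the supremum over $\|\vv\|_\Hh=\sqrt\Delta\leq R$, and use $1/\sigma\leq p(0)$. This gives
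\begin{equation}
\label{eq:grad}
\big\|\T\big(\sv_k+\psi(\hv_k)\big)\big\|_\Hh\leq Cp(0)\sqrt\Delta.
\end{equation}
Now $\av_k=\frac\gamma2\T\sv_k$ and $-\psi(\hv_k)=\psi(\av_k-\mv_k)$, and $\psi$ is $2p(0)$-Lipschitz. This proves (a). Part (b) follows from (a), since $\fb_k-\fv_k=\av_k$ and $\|\frac\gamma2\T\psi(\av_k)\|_n\leq\gamma\mu_1p(0)\|\av_k\|_n$.

For (c), Equation \ref{eq:descent} gives $W(\hv_k)\leq-w/2$, and hence $p(0)\|\hv_k\|_n^2\geq\Phi(\hv_k)\geq w/2$.

If $\fv$ is a top eigenvector with $\|\fv\|_n=x$, then $\|\fv\|_\infty\leq\|\fv\|_\Hh=x/\sqrt{\mu_1}$. For $\al_0=\bm0$, we get
$$w\geq x^2\Big(\min_{|u|\leq x/\sqrt{\mu_1}}p(u)-\frac1{\gamma\mu_1}\Big),$$
which is positive for small $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:sparse}]~\\
Let $\bm\tau=\frac\gamma2\T\one$, so that $\tau_i\geq\gamma\kappa/2$, $\hv_0=-\bm\tau-\fv$ and $\|\hv_0\|_\Hh\leq\gamma$. By symmetry, $\phi(u)=|u|-\E\min(|\xi|,|u|)$. Thus $\Phi(\hv_0)\geq-\langle\one,\hv_0\rangle_n-\E\min(|\xi|,\gamma)$, and completing the square gives
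$$W(\hv_0)\leq\|\fv\|_\Hh^2/\gamma-\tfrac\gamma4\langle\one,\T\one\rangle_n+\E\min(|\xi|,\gamma).$$
Fix $k\leq N$, and choose $\zv\in\{\pm1\}^n$ with $z_ih_{k,i}=|h_{k,i}|$. Then $\Phi(\hv_k)\leq\langle\zv,\hv_k\rangle_n$, so
$$W(\hv_k)\geq\|\hv_k-\tfrac\gamma2\T\zv\|_\Hh^2/\gamma-\tfrac\gamma4\langle\zv,\T\zv\rangle_n.$$
Let $e_k$ be a majority sign of $\zv$, and let $\pi\leq\frac12$ be the fraction of entries with the other sign. Then $\langle\one,\T\one\rangle_n-\langle\zv,\T\zv\rangle_n\geq4\kappa\pi(1-\pi)\geq2\kappa\pi$. By Equation \ref{eq:descent}, $W(\hv_k)\leq W(\hv_0)+\gamma\kappa^2/80$. Therefore
$$\|\hv_k-\tfrac\gamma2\T\zv\|_\Hh^2/\gamma^2+\kappa\pi/2\leq\kappa^2/40.$$
It follows that
$$\|\hv_k-e_k\bm\tau\|_\infty\leq\gamma\kappa/6+\gamma\pi\leq\gamma\kappa/4,$$
and so $e_kh_{k,i}\geq\gamma\kappa/4$ for all $i$. In particular, $e_0=-1$, and $s_{k,i}=-e_k$ for $i\notin S$.

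Since $|S|\leq\kappa n/5$, we have $e_k(\T\sv_k)_i\leq-3\kappa/5$, so $|h_{k+1,i}-h_{k,i}|\geq3\gamma\kappa/5$. For $k<N$, $e_{k+1}=e_k$ would bound this difference by $\gamma\kappa/2$. Hence the signs $e_k$ alternate. For $i\notin S$, we get $s_{k,i}=(-1)^k$ and $\alpha_{k,i}=-(-1)^k\eta/2$, and thus $\bar\alpha_{k,i}=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:var}]~\\
Let $\delta=N^{-1/2}$. By Equation \ref{eq:D}, $\Gamma(\delta^2)\leq CN^\theta\leq Cn\delta^2$. Optimizing over $\lambda$ in the same equation gives
\begin{equation}
\label{eq:interp}
\|\uv\|_\infty\leq C\|\uv\|_n^{1-\theta}\|\uv\|_\Hh^\theta.
\end{equation}
Since $\gamma\mu_1b<2$ is fixed, $\M=\I-\gamma b\T$ is a contraction in both $\|\cdot\|_n$ and $\|\cdot\|_\Hh$, and
\begin{equation}
\label{eq:M}
\|\M\zv\|_\Hh^2\leq\|\zv\|_\Hh^2-c\|\zv\|_n^2,\qquad\|\M^j\T\|\leq\frac C{j+1},\qquad\|\M^j\T^{1/2}\|\leq\frac C{\sqrt{j+1}}.
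\end{equation}

\emph{Step 1: The linear process.} Let $\ut_k=\ft_k-\fv=\M^k\ut_0+(\I-\M^k)\ze/b$. We claim that
\begin{equation}
\label{eq:lin}
\max_{k\leq N}\|\ut_k\|_\Hh^2+\sum_{k\leq N}\|\ut_k\|_n^2=O_P(1),\qquad\max_{k\leq N}\|\ut_k\|_\infty=o_P(1).
\end{equation}
For the term $\M^k\ut_0$, this follows from Equations \ref{eq:interp} and \ref{eq:M}. For $k\leq N$, the eigenvalues of $\I-\M^k$ are at most $C\min(1,N\mu_j)$ in absolute value, and the coordinates of $\ze$ in the eigenbasis have second moments at most $1/n$. So the maximum over $k$ of the squared $\|\cdot\|_n$ norm of the second term has mean at most $C\operatorname{Tr}\bm H_{1/N}/n\leq C/N$. For the $\|\cdot\|_\Hh$ norm, the bound is $N$ times larger. With Equation \ref{eq:interp}, this proves the claim.

\emph{Step 2: Reaching the cycle.} Define $x_{k+1}=x_k-\gamma\mu_1\psi(x_k)$. If $a=0$, then $x_k=0$ for all $k$. Otherwise, let $W_1(x)=x^2/(\gamma\mu_1)-\phi(x)$. It is negative on $(0,a]$, since its derivative is negative on $(0,a)$. The computation around Equation \ref{eq:even}, without noise, shows that $W_1(x_k)$ is non-increasing. Hence $x_k$ is bounded, and the same computation gives $W_1(x_{k+1})\leq W_1(x_k)-c(x_k+x_{k+1})^2$. Thus $2x_k-\gamma\mu_1\psi(x_k)=x_k+x_{k+1}\to0$. Since $W_1(x_k)\leq W_1(x_0)<0$, the only limit points are $\pm a$, and both occur.

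For each fixed $k$, we have $\|\hv_k-x_k\one-\ut_k\|_\Hh=o_P(1)$. Indeed, if this holds for $k$, then $\|\hv_k-x_k\one\|_\infty=o_P(1)$. Equation \ref{eq:grad}, with $R$ large, $\lambda=\delta^2$ and $t=n\delta^2$, then gives $\hv_{k+1}-\hv_k=-\gamma\mu_1\psi(x_k)\one+o_P(1)$ in $\|\cdot\|_\Hh$. Also, $\|\ut_{k+1}-\ut_k\|_\Hh\leq C\|\ut_k\|_n+C\|\T\ze\|_\Hh=o_P(1)$, since $\E\|\T\ze\|_\Hh^2\leq1/n$.

As $\|\one\|_\Hh$ is bounded, a diagonal argument gives $k_0\leq N/2$, growing slowly with $n$, such that
\begin{equation}
\label{eq:enter}
\|\hv_{k_0}-a\one-\ut_{k_0}\|_\Hh=o_P(1).
\end{equation}

\emph{Step 3: Linearization.} For $k\geq k_0$, let $e_k=(-1)^{k-k_0}$ and $\uv_k=\hv_k-e_ka\one$. Define
$$\chi_i=\psi(a)-\mathbb I(|\xi_i|<a),\qquad\bm q_k=\sgn(\bm\xi-e_ka\one)-\sv_k.$$
Almost surely, $\sgn(\xi_i-e_ka)=\zeta_i+e_k\chi_i-e_k\psi(a)$. Since $2a\one=\gamma\psi(a)\T\one$, we get
$$\uv_{k+1}=\uv_k+\gamma\T(\ze+e_k\bm\chi-\bm q_k)=\M\uv_k+\gamma\T(\ze+e_k\bm\chi+\rh_k'+\rh_k''),$$
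where, with $\bar{\bm q}_k=\psi(e_ka\one+\uv_k)-e_k\psi(a)\one$, the remainders are $\rh_k'=b\uv_k-\bar{\bm q}_k$ and $\rh_k''=\bar{\bm q}_k-\bm q_k$. Since $p'$ is bounded, $\|\rh_k'\|_n\leq C\|\uv_k\|_\infty\|\uv_k\|_n$.

Fix a large $B$, and then a small $\omega>0$. Constants may depend on $B$, but not on $\omega$. Let $U=\{\uv:\|\uv\|_\Hh\leq B,\ \|\uv\|_\infty\leq\omega\}$. For $e=\pm1$, the convex function
$$g_i(u)=|\xi_i-ea-u|-|\xi_i-ea|+u\,\sgn(\xi_i-ea)$$
is $2$-Lipschitz, and it vanishes on $[-2\omega,2\omega]$ unless $|\xi_i-ea|\leq2\omega$. We can thus apply Lemma \ref{lem:mod} to $2U$, with $\Lambda^2=C\omega$, $\lambda=\delta^2$ and $t=n\delta^2$.

For $e=e_k$, $q_{k,i}$ is a subgradient of $g_i$ at $u_{k,i}$, and $\bar q_{k,i}$ is the derivative of $\E g_i$ there. Let $\uv_k\in U$ and $\|\vv\|_n+\delta\|\vv\|_\Hh=\omega^{1/4}\delta$. By Equation \ref{eq:interp}, $\uv_k+\vv\in2U$ for large $n$. Convexity and the lemma give
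$$-\langle\rh_k'',\vv\rangle_n\leq p(0)\|\vv\|_n^2+|Z(\uv_k+\vv)-Z(\uv_k)|\leq C\sqrt\omega\,\delta^2.$$
By homogeneity, with probability tending to one, whenever $\uv_k\in U$,
\begin{equation}
\label{eq:rho}
|\langle\rh_k'',\vv\rangle_n|\leq C\omega^{1/4}\delta\big(\|\vv\|_n+\delta\|\vv\|_\Hh\big)\quad\text{for all }\vv.
\end{equation}

\emph{Step 4: Accumulating the remainders.} Let $\bm w=-\gamma(\I+\M)^{-1}\T\bm\chi$. The $\chi_i$ are independent, bounded and centered, so $\|\bm w\|_\Hh=O_P(n^{-1/2})$. The sequence $\vv_k=\ut_k+e_k\bm w$ satisfies $\vv_{k+1}=\M\vv_k+\gamma\T(\ze+e_k\bm\chi)$, as well as the bounds in Equation \ref{eq:lin}. We decompose $\uv_k=\vv_k+\dv_k'+\dv_k''$, where
$$\dv_{k+1}'=\M\dv_k'+\gamma\T\rh_k',\qquad\dv_{k+1}''=\M\dv_k''+\gamma\T\rh_k'',\qquad\dv_{k_0}''=\bm0.$$
By Equation \ref{eq:enter}, $\|\dv_{k_0}'\|_\Hh=o_P(1)$. Let $k_1$ be the smaller of $N$ and the first $k\geq k_0$ with $\uv_k\notin U$. Below, sums and maxima are over $k_0\leq k\leq k_1$.

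Suppose that $|\langle\rh,\vv\rangle_n|\leq A\|\vv\|_n+A'\|\vv\|_\Hh$ for all $\vv$. Then $\|\T\rh\|_\Hh\leq A+A'$, and expanding the square and using Equation \ref{eq:M} gives
\begin{equation}
\label{eq:energy}
\|\M\zv+\gamma\T\rh\|_\Hh^2\leq\|\zv\|_\Hh^2-c\|\zv\|_n^2+C\big(A^2+A'^2+A'\|\zv\|_\Hh\big).
\end{equation}
For $\dv_k''$, we use Equation \ref{eq:rho} and sum over at most $N=\delta^{-2}$ steps, which yields
$$\max_k\|\dv_k''\|_\Hh^2+\sum_k\|\dv_k''\|_n^2\leq C\sqrt\omega.$$
Testing Equation \ref{eq:rho} against $\M^j\T\zv$, with $\|\zv\|_n=1$, and using Equation \ref{eq:M}, also gives
$$\|\dv_k''\|_n\leq C\delta\sum_{j<N}\Big(\frac1{j+1}+\frac\delta{\sqrt{j+1}}\Big)\leq C\delta\log N.$$
By Equation \ref{eq:interp}, $\max_k\|\dv_k''\|_\infty\to0$. Consequently, $\|\uv_k\|_\infty\leq\|\dv_k'\|_\Hh+o_P(1)$, uniformly in $k$.

For $\dv_k'$, we use Equation \ref{eq:energy} with $A=C\|\uv_k\|_\infty\|\uv_k\|_n$ and $A'=0$. For $k<k_1$, we have $\|\uv_k\|_\infty\leq\omega$, so the contribution of $\dv_k'$ to $\|\uv_k\|_n$ is absorbed by the negative term when $\omega$ is small. This leaves
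$$\|\dv_{k+1}'\|_\Hh^2\leq\|\dv_k'\|_\Hh^2-c\|\dv_k'\|_n^2+C\big(\|\dv_k'\|_\Hh^2+o_P(1)\big)\|\vv_k+\dv_k''\|_n^2.$$
Since $\sum_k\|\vv_k+\dv_k''\|_n^2=O_P(1)$, Gr\"onwall's inequality gives $\max_k\|\dv_k'\|_\Hh^2+\sum_k\|\dv_k'\|_n^2=o_P(1)$.

It follows that $\|\uv_{k_1}\|_\infty=o_P(1)$ and, for small $\omega$, that $\|\uv_{k_1}\|_\Hh\leq\max_k\|\vv_k\|_\Hh+1$ with probability tending to one. By the choice of $B$, the probability that $\uv_{k_1}\in U$, and hence that $k_1=N$, can be made arbitrarily close to one. In the midpoints, the terms $e_ka\one$ and $e_k\bm w$ cancel, so with $\dv_k=\dv_k'+\dv_k''$,
$$\fb_k-\frac{\ft_k+\ft_{k+1}}2=\frac{\dv_k+\dv_{k+1}}2.$$
The sum of the squared norms over $k_0\leq k<N$ is at most $C\sqrt\omega+o_P(1)$. Since $\omega$ is arbitrary, the proposition follows.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Allerbo(2023)]{allerbo2023} Allerbo, O. (2023). Fast robust kernel regression through sign gradient descent with early stopping. arXiv:2306.16838.
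\bibitem[Arora et al.(2022)]{arora2022} Arora, S., Li, Z., and Panigrahi, A. (2022). Understanding gradient descent on the edge of stability in deep learning. \emph{ICML}.
\bibitem[Bach(2013)]{bach2013} Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. \emph{COLT}.
\bibitem[Benhaim et al.(2026)]{benhaim2026} Benhaim, A., Bach, F., and Kunstner, F. (2026). The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334.
\bibitem[Chen and Bruna(2023)]{chen2023} Chen, L. and Bruna, J. (2023). Beyond the edge of stability via two-step gradient updates. \emph{ICML}.
\bibitem[Chen et al.(2018)]{chen2018} Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46.
\bibitem[Cohen et al.(2021)]{cohen2021} Cohen, J., Kaur, S., Li, Y., Kolter, J. Z., and Talwalkar, A. (2021). Gradient descent on neural networks typically occurs at the edge of stability. \emph{ICLR}.
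\bibitem[Cohen et al.(2025)]{cohen2025} Cohen, J., Damian, A., Talwalkar, A., Kolter, J. Z., and Lee, J. D. (2025). Understanding optimization in deep learning with central flows. \emph{ICLR}.
\bibitem[Goles and Olivos(1980)]{goles1980} Goles, E. and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. \emph{Discrete Mathematics}, 30.
\bibitem[Guo et al.(2018)]{guo2018} Guo, Z.-C., Hu, T., and Shi, L. (2018). Gradient descent for robust kernel-based regression. \emph{Inverse Problems}, 34.
\bibitem[Klein and Rio(2005)]{klein2005} Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33.
\bibitem[Ledoux and Talagrand(1991)]{ledoux1991} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lin et al.(2016)]{lin2016} Lin, J., Rosasco, L., and Zhou, D.-X. (2016). Iterative regularization for learning with convex loss functions. \emph{Journal of Machine Learning Research}, 17.
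\bibitem[Mosteller(1946)]{mosteller1946} Mosteller, F. (1946). On some useful ``inefficient'' statistics. \emph{Annals of Mathematical Statistics}, 17.
\bibitem[Paik et al.(2025)]{paik2025} Paik, S., Zhou, K., Telgarsky, M., and Tibshirani, R. J. (2025). Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
\bibitem[Pesme and Flammarion(2020)]{pesme2020} Pesme, S. and Flammarion, N. (2020). Online robust regression via SGD on the $\ell_1$ loss. \emph{NeurIPS}.
\bibitem[Raskutti et al.(2014)]{raskutti2014} Raskutti, G., Wainwright, M. J., and Yu, B. (2014). Early stopping and non-parametric regression: An optimal data-dependent stopping rule. \emph{Journal of Machine Learning Research}, 15.
\bibitem[Smola et al.(1998)]{smola1998} Smola, A. J., Murata, N., Sch\"olkopf, B., and M\"uller, K.-R. (1998). Asymptotically optimal choice of $\varepsilon$-loss for support vector machines. \emph{ICANN}.
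\bibitem[Steinwart and Christmann(2008)]{steinwart2008} Steinwart, I. and Christmann, A. (2008). Sparsity of SVMs that use the $\epsilon$-insensitive loss. \emph{NIPS}.
\bibitem[Stone(1982)]{stone1982} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10.
\bibitem[Vapnik(1995)]{vapnik1995} Vapnik, V. (1995). \emph{The Nature of Statistical Learning Theory}. Springer.
\bibitem[Wainwright(2019)]{wainwright2019} Wainwright, M. J. (2019). \emph{High-Dimensional Statistics}. Cambridge University Press.
\bibitem[Wei et al.(2019)]{wei2019} Wei, Y., Yang, F., and Wainwright, M. J. (2019). Early stopping for kernel boosting algorithms: A general analysis with localized complexities. \emph{IEEE Transactions on Information Theory}, 65.
\bibitem[Wu et al.(2024)]{wu2024} Wu, J., Bartlett, P. L., Telgarsky, M., and Yu, B. (2024). Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. \emph{COLT}.
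\end{thebibliography}

\end{document}
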